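\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\BAL}{\mathrm{BAL}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\NET}{\mathrm{NET}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{\bf Prefix Sharing for Requests of Length at Most $k$ Is\\
$O((\log\log k)^2)$-Approximable in Fixed-Parameter Time}
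\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When prompts are built from sets of reusable chunks, the order of the chunks in each prompt decides how much KV cache can be shared. He recently characterised the cheapest layout and asked how well its cost can be approximated. Known methods give a logarithmic ratio. We show that, in time exponential in the request length but polynomial in the number of requests, the ratio can be made exponentially smaller. Suppose each of $m$ requests has length at most $k$, where length is total integer weight, or the number of chunks when weights are 1. We give a randomised algorithm with expected ratio $O((\log\log k)^2)$ and running time $2^{O(k\log k)}\poly(m)$. If all requests have the same length, as in top-$k$ retrieval of equal-sized passages, a deterministic algorithm achieves $O(\log\log k)$ in time $2^{O(k)}\poly(m)$. The same bounds hold for Steiner arborescences in the directed hypercube, with Hamming weight as length. Finally, if every chunk occurs in at most $\Delta$ requests, we obtain expected ratio $2$ for arbitrary weights and lengths, in time $3^\Delta$ times a polynomial.
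\end{abstract}

\section{Introduction}

LLM servers keep the attention state of earlier prompts and reuse it for as long as a new prompt agrees with an old one \cite{KWO23,SGL}. Many prompts consist of retrieved passages, tool descriptions or examples, and the server may choose their order. The total prefill work is then the size of a trie, and the server would like to order each set so that this trie is small.

He \cite{He26} showed that this is the same as choosing a binary hierarchy over the requests. That paper gives an exact algorithm exponential in the number $m$ of requests, and a $\frac12$-approximation for the work \emph{saved}. Its second open problem asks about the work that \emph{remains}. The two objectives differ most when sharing is most useful. If the best layout saves 99\% of the work, a layout with half that saving costs fifty times as much.

A logarithmic ratio for the cost follows from work on Steiner arborescences. Connect the requests by a short undirected tree in Hamming distance, and build a balanced hierarchy along a tour of that tree. This loses $O(\log m)$ \cite{DAS12}. If requests have length at most $k$, cutting the tour into stretches of length $k$ reduces the loss to $O(\log k)$. Comparison with an undirected tree cannot give more: on the leave-one-out family of \cite{He26} that tree has length $O(k)$, while every layout costs $\Omega(k\log k)$. To our knowledge no ratio $o(\log k)$ was known, even for fixed $k$ with running time $m^{f(k)}$.

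Small $k$ and large $m$ is the regime of retrieval. The traces in \cite{He26} have thousands of requests with at most 16 passages each. We show that in this regime the logarithm is avoidable.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A stable surrogate} (Section 3). We define the \emph{balanced cost} of a family. It bounds the trie cost from above up to a constant, and it changes little when a few chunks are deleted from a few requests.
\item \textbf{Requests of equal length} (Section 4). A layout within $O(\log\log k)$ of the balanced cost can be found in time $2^{O(k)}\poly(m)$. When all requests have length $k$, this is an $O(\log\log k)$-approximation (Corollary~\ref{cor:equal}).
\item \textbf{A comparison theorem} (Section 5). For unequal lengths the balanced cost can exceed the optimum by a factor $\Omega(\log k)$. We prove that the excess over $O(\log\log k)$ times the optimum is bounded by the packing numbers of the family (Theorem~\ref{thm:compare}).
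\item \textbf{The main theorem} (Section 6). Exact optimisation on small groups of requests makes those packing numbers small. This gives expected ratio $O((\log\log k)^2)$ in time $2^{O(k\log k)}\poly(m)$ for all instances with request length at most $k$ (Theorem~\ref{thm:main}).
\item \textbf{A constant factor for rare chunks} (Section 7). Splitting the requests by one weighted min-hash at most doubles the optimum in expectation. This yields expected ratio 2 in time $3^\Delta$ times a polynomial, where $\Delta$ is the largest number of requests containing one chunk (Theorem~\ref{thm:hash}).
\end{enumerate}

\section{Problem Formulation}

\textbf{Minimum Prefix Trie with Free Permutations (MPT).} The input is a family $\cR$ of $m$ sets of chunks, called requests, and a positive integer weight $w(x)$ for each chunk. A \emph{layout} orders each request. Its cost is the total weight of the trie of the resulting strings. We write $\OPT(\cX)$ for the least cost of a family $\cX$, and $\OPT=\OPT(\cR)$. The \emph{length} of a request $A$ is $w(A)$, and $k$ is the largest length.

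A \emph{hierarchy} on $\cX$ is a rooted binary tree whose leaves are the members of $\cX$. We identify a node with the family of leaves below it. Write $I(\cB)$ for the intersection of a family $\cB$. We use the following result.

\begin{theorem}[He {\cite[Theorem 1 and Section 3.1]{He26}}]\label{thm:he}
Define the value of a hierarchy $H$ on $\cX$ as
\[
\sum_{A\in\cX}w(A)-\sum_{v\ \mathrm{internal}}w(I(v)).
\]
A hierarchy can be converted in polynomial time into a layout whose cost is at most its value, and a layout into a hierarchy whose value is at most its cost. A dynamic program with $O(3^{|\cX|})$ steps computes the optimum of every subfamily of $\cX$.
\end{theorem}

\textbf{Normalisation.} Replacing each chunk $x$ by $w(x)$ chunks of weight 1 preserves $k$ and the value of every hierarchy. Sections 3--6 therefore assume unit weights. We discard empty and repeated requests, so $\OPT\ge\max(m,k)$. If $k<16$, every layout is within a factor 16 of optimal. So assume $k\ge16$ and put
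\[
\lambda=\lceil\log_2k\rceil .
\]
Throughout, $\rho$ ranges over the powers of two in $[1,k]$, which we call \emph{scales}. There are at most $\lambda+1$ of them. All implied constants are absolute.

\textbf{Growth trees.} A \emph{growth tree} is a rooted tree labelled by sets, in which each child has the label of its parent plus one chunk. It \emph{serves} $\cX$ if every member of $\cX$ is a label; we then fix one node for each member. A trie is a growth tree rooted at $\emptyset$. Conversely, a growth tree rooted at $\emptyset$ gives a layout whose cost is at most its number of edges.

Put $\opt(\cX)=\OPT(\cX)-|I(\cX)|$. By Theorem~\ref{thm:he}, this is the optimum after the common chunks are removed. So some growth tree rooted at $I(\cX)$ serves $\cX$ with $\opt(\cX)$ edges. No growth tree serving $\cX$ has fewer edges, since its root is contained in $I(\cX)$.

\section{A Stable Surrogate for Prefix Cost}

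The \emph{spread} of a nonempty family is
\[
\delta(\cB)=\max_{A\in\cB}|A|-|I(\cB)| .
\]
Enlarging a family does not decrease its spread. Moreover,
\begin{equation}\label{eq:sub}
\delta(\cA\cup\cB)\le\delta(\cA)+\delta(\cB)\qquad\text{if $\cA$ and $\cB$ have a common member.}
\end{equation}
Indeed, if $C$ is the common member and $A\in\cA$, then $A\setminus I(\cA\cup\cB)\subseteq(A\setminus I(\cA))\cup(C\setminus I(\cB))$, and symmetrically for $A\in\cB$. Hence
\[
d(A,B)=\delta(\{A,B\})=\max(|A\setminus B|,|B\setminus A|)
\]
is a metric. It is at least the difference of the sizes of $A$ and $B$. Distances refer to $d$ unless we say otherwise.

Let $\sigma$ be a sequence of sets of size at most $k$, with repetitions allowed. A \emph{gap} is the position between two consecutive entries. Let $N_\sigma(\theta)$ be the least number of gaps that must be cut so that each resulting interval has spread at most $\theta$. This function is non-increasing and vanishes for $\theta\ge k$. A greedy scan finds optimal cuts. Define the \emph{balanced cost} by
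\[
\bal(\sigma)=\sum_{\theta=0}^{k-1}N_\sigma(\theta),\qquad
\BAL(\cX)=\min\{\bal(\sigma):\sigma\text{ lists }\cX\}.
\]
Removing entries does not increase $\bal$. For a hierarchy put $c(H)=\sum_{v\ \mathrm{internal}}\delta(v)$.

When the leaves of a hierarchy are numbered, the \emph{representative} of a node is its leaf of least number. The \emph{loser} at an internal node is the higher-numbered of its two children's representatives. Every leaf except the first is the loser at exactly one node.

\begin{lemma}\label{lem:convert}
\begin{enumerate}
\item[(a)] The leaf order of a hierarchy $H$ has balanced cost at most $c(H)$.
\item[(b)] From a sequence $\sigma$ one can compute in polynomial time a hierarchy $H$ on its entries with $c(H)\le4\bal(\sigma)$.
\item[(c)] If $\emptyset$ is a leaf of $H$, then $H$ gives a layout of cost at most $c(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Cutting between the children of each node with $\delta(v)>\theta$ leaves intervals of spread at most $\theta$. Sum over $\theta$.

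(b) For each $j\ge0$ take optimal cuts for the threshold $2^j-1$. Make these cuts one at a time in decreasing order of $j$, skipping repeats, and then cut all remaining gaps. The successive splits form a hierarchy. A cut made for $j$ splits an interval of spread less than $2^{j+1}$, and the final cuts split intervals of spread 0. So $c(H)\le\sum_j2^{j+1}N_\sigma(2^j-1)\le4\bal(\sigma)$, by monotonicity of $N_\sigma$.

(c) Number $\emptyset$ first, and let $A_v$ be the loser at $v$. The value of $H$ is $\sum_v(|A_v|-|I(v)|)\le c(H)$.
\end{proof}

We will often put non-negative integer \emph{tolls} on the gaps. The toll of an interval is the sum over the gaps inside it.

\begin{lemma}\label{lem:toll}
\begin{enumerate}
\item[(a)] If the tolls total $E$, then for each integer $\theta\ge0$ at most $E/(\theta+1)$ cuts suffice to leave intervals of toll at most $\theta$.
\item[(b)] If $N_\sigma(2\theta)\le M(\theta)+E/(\theta+1)$ for all integers $\theta\ge0$, then $\bal(\sigma)\le2\sum_{\theta<k}M(\theta)+O(\lambda E)$.
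\end{enumerate}
\end{lemma}
\begin{proof}
For (a), scan the gaps, cutting and restarting whenever the running sum exceeds $\theta$. For (b), use $N_\sigma(2\theta+1)\le N_\sigma(2\theta)$ and $\sum_{\theta<k}1/(\theta+1)=O(\lambda)$.
\end{proof}

\begin{lemma}[stability]\label{lem:stable}
Let $\sigma'$ arise from $\sigma$ by $E$ deletions, each of one chunk from one entry. Then $\bal(\sigma')\le2\bal(\sigma)+O(\lambda E)$.
\end{lemma}
\begin{proof}
Let the toll of a gap be the number of deletions from its two neighbouring entries. The tolls total at most $2E$. An interval of toll at most $\theta$ is a single entry or suffers at most $\theta$ deletions. In both cases its spread grows by at most $\theta$. Thus $N_{\sigma'}(2\theta)\le N_\sigma(\theta)+2E/(\theta+1)$, and Lemma~\ref{lem:toll}(b) applies.
\end{proof}

\section{Approximating the Balanced Cost}

\begin{theorem}\label{thm:bal}
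Let $\cY$ be a family of $n$ sets of size at most $k$, with $\emptyset\in\cY$. A layout of $\cY$ of cost $O(\log\lambda)\cdot\BAL(\cY)$ can be found deterministically in time $2^{O(k)}\poly(n)$.
\end{theorem}

The proof reduces the problem to weighted set cover. Each element can be covered alone at a price about $\lambda$ times too high. This fallback limits the loss of the greedy algorithm to $O(\log\lambda)$.

Number the members $Y_1=\emptyset,Y_2,\dots,Y_n$, and put $\beta=\BAL(\cY)$. A \emph{block} $K$ is a hierarchy on at least 2 and at most $2^\lambda$ distinct members. Its \emph{head} is its member of least number, and it \emph{covers} its other members. Its \emph{price} is $c(K)$ if the head is $\emptyset$, and $c(K)+\lambda\,\delta(K)$ otherwise. A \emph{cover} is a collection of blocks covering $Y_2,\dots,Y_n$. For $i\ge2$, give $Y_i$ the \emph{demand} $p_i=\min_{j<i}d(Y_i,Y_j)\ge1$.

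\subsection{Covers and Layouts}

\begin{lemma}\label{lem:cover}
The total demand is at most $4\beta$, and some cover has price at most $8\beta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convert}(b) there is a hierarchy $H$ with $c(H)\le4\beta$. If $Y_i$ is the loser at $v$ then $p_i\le\delta(v)$. This proves the first claim.

Classify the internal nodes by depth modulo $\lambda$, and choose a class whose spreads total at most $4\beta/\lambda$. Cutting $H$ at the nodes of this class gives binary trees of height at most $\lambda$. Each internal node of $H$ is internal in exactly one of them. Replace the leaves of these trees by their representatives in $H$. The trees become blocks, and no node's spread increases. The block in which $v$ is internal covers the loser at $v$, so we have a cover.

The terms $c(K)$ total at most $4\beta$. The block at the root of $H$ has head $\emptyset$. Every other block is rooted in the chosen class, so the terms $\lambda\,\delta(K)$ also total at most $4\beta$.
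\end{proof}

\begin{lemma}\label{lem:glue}
A cover of price $C$ can be turned in polynomial time into a layout of cost $O(C)$.
\end{lemma}
\begin{proof}
Remove covered members from blocks until each of $Y_2,\dots,Y_n$ is covered exactly once, and discard blocks that cover nothing. Prices do not increase.

Define the \emph{expansion} of a block $K$ recursively. First list the members of $K$ in leaf order; these are its \emph{own entries}. Directly after each covered member $Y$, insert the expansions of all blocks with head $Y$. We call these blocks the children of $K$. Heads increase along the recursion, so it terminates. Every block appears exactly once within the expansions of the blocks with head $\emptyset$.

Let $\sigma$ be one of these outermost expansions. For each block $K$ in it other than the outermost one, put toll $\delta(K)$ on the gap before its expansion and on the gap after it, if there is one. Fix $\theta$. For every block $K$ in $\sigma$, take $N_K(\theta)$ optimal cuts of its leaf order, and make each in $\sigma$ immediately before the own entry that follows it. Add the cuts of Lemma~\ref{lem:toll}(a). We claim that each resulting interval $J$ has spread at most $2\theta$.

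Let $K$ be the innermost block whose expansion contains $J$. Let $\mathcal P$ consist of those own entries $Y$ of $K$ for which $J$ meets $Y$ or the expansions inserted after $Y$. A cut of $K$ between two of these entries would lie inside $J$. Hence $\delta(\mathcal P)\le\theta$.

Now consider the proper descendants of $K$ whose expansions meet $J$. None of these expansions contains $J$, so each has an end gap inside $J$. The spreads of these blocks therefore total at most $\theta$. Each of them shares its head either with $\mathcal P$ or with its parent, which is then another such block. Adding them to $\mathcal P$ from the top down, \eqref{eq:sub} gives a family of spread at most $2\theta$ containing every entry of $J$. This proves the claim.

If $E$ is the total toll, we have shown $N_\sigma(2\theta)\le\sum_KN_K(\theta)+E/(\theta+1)$. By Lemmas~\ref{lem:toll}(b) and \ref{lem:convert}(a), $\bal(\sigma)$ is at most a constant times the price of the blocks in $\sigma$. Since $\sigma$ contains $\emptyset$, parts (b) and (c) of Lemma~\ref{lem:convert} give a layout of cost at most $4\bal(\sigma)$. Take the union of these layouts over the outermost expansions.
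\end{proof}

\subsection{The Greedy Cover}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Repeatedly choose a block of least price per unit of newly covered demand. Suppose the uncovered demand is $u>0$. By Lemma~\ref{lem:cover}, some block has ratio at most $8\beta/u$. Also, an uncovered $Y_i$ and its nearest predecessor form a block of ratio at most $1+\lambda$. So the total price is at most
\[
\int_0^{8\beta}\min\Big(\frac{8\beta}{u},\,1+\lambda\Big)\,du=8\beta\big(1+\ln(1+\lambda)\big).
\]
Lemma~\ref{lem:glue} supplies the layout.

It remains to find a best block. Put $s=2^\lambda<2k$. In time $2^{O(s)}\poly(n)$ one can construct a list of colourings of $\cY$ with $s$ colours, such that every subfamily of at most $s$ members receives distinct colours in some colouring \cite{AYZ95}. Fix one colouring. The \emph{type} of a hierarchy with distinctly coloured leaves consists of its colour set, its intersection, its largest leaf size, its least leaf number, and its value of $c$. An intersection is a subset of a member, so there are $2^{O(k)}\poly(n)$ types.

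The types of two hierarchies with disjoint colour sets determine the type of their join. Dynamic programming over colour sets therefore finds, for each type, a hierarchy containing the most uncovered demand. The type determines the price and the head, so this finds a best block. The greedy algorithm takes fewer than $n$ steps.
\end{proof}

\begin{corollary}[equal lengths]\label{cor:equal}
If every request has length $k$, then MPT has a deterministic $O(\log\log k)$-approximation running in time $2^{O(k)}\poly(m)$.
\end{corollary}
\begin{proof}
An optimal hierarchy has $c(H)=(m-1)k-\sum_v|I(v)|=\OPT-k$. Joining $\emptyset$ at a new root adds $k$. Thus $\BAL(\cR\cup\{\emptyset\})\le\OPT$ by Lemma~\ref{lem:convert}(a). Apply Theorem~\ref{thm:bal}.
\end{proof}

\section{A Comparison Theorem}

Theorem~\ref{thm:bal} does not suffice for unequal lengths. The chain $\emptyset,\{1\},\{1,2\},\dots,\{1,\dots,k\}$ has optimum $k$. A subfamily of spread $\theta$ has at most $\theta+1$ members, so the balanced cost is $\Omega(k\log k)$. The surrogate pays for the same long path once at every scale.

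This overpayment can be bounded from distances alone. Let $\pack_\rho(\cX)$ be the largest number of members of $\cX$ with pairwise distances greater than $\rho$. Define the \emph{net weight} by
\[
\NET_r(\cX)=\sum_{\rho\le r}\rho\cdot\pack_\rho(\cX),\qquad\NET(\cX)=\NET_k(\cX).
\]
These quantities are subadditive under unions.

\begin{theorem}[comparison]\label{thm:compare}
If $\emptyset\in\cX$ and all members of $\cX$ have size at most $k$, then
\[
\BAL(\cX)=O\big(\OPT(\cX)\log\lambda+\NET(\cX)\big).
\]
\end{theorem}

An optimal trie may contain many long paths running close together, which the net weight counts only once. The proof rewires the trie so that long paths are far apart.

\begin{proof}
Let $T$ be an optimal trie, with $\tau=\OPT(\cX)$ edges. The \emph{level} of a node is the size of its label. Distances between nodes are distances between labels.

\textbf{(i) Rewiring.} Process the levels from $k$ down to 0. Each node either \emph{survives} or \emph{jumps}. For a node $v$ on the current level, let $\reach(v)=0$ if $v$ has no surviving child. Otherwise let $\reach(v)$ be one more than the largest reach of a surviving child. Go through the level in order of non-increasing reach. If an earlier survivor $u$ on this level satisfies
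\[
d(u,v)\le\reach(v)/\lambda ,
\]
then $v$ jumps to one such $u$, and the jump has length $d(u,v)$. Otherwise $v$ survives.

Let $T^*$ be the tree in which survivors keep their parents and each jumping node becomes a child of its target. A target has at least the reach of any node jumping to it. By induction, no $T^*$-descendant of $v$ has level greater than the level of $v$ plus $\reach(v)$.

Every node $v$ starts a path of $\reach(v)$ edges of $T$ through surviving children, along which the reach drops by one at each step. Call it the \emph{spine} of $v$. Spines of different jumping nodes are edge-disjoint, because walking from a spine edge towards the root, the first jumping node met is the start of that spine. Hence the total length $E$ of all jumps satisfies $E\le\tau/\lambda$.

\textbf{(ii) Regions.} Fix a scale $\rho$. Mark the root, and mark each survivor whose level is divisible by $\rho$ and whose reach is at least $2\rho$. The \emph{region} of a mark consists of the nodes for which it is the nearest marked ancestor in $T^*$, counting a node as its own ancestor. A node of level $h\ge2\rho$ has a surviving ancestor on level $\rho(\lfloor h/\rho\rfloor-2)$, and that ancestor is marked. So levels in a region exceed the level of its mark by less than $3\rho$.

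Call a region \emph{active} if it contains a member of $\cX$. Let $n_\rho$ be the number of non-root nodes with reach in $[\rho,9\lambda\rho)$. Apart from the region of the root, active regions are of three kinds.
\begin{itemize}
\item The jumps inside the region have total length greater than $\rho$. There are at most $E/\rho$ such regions.
\item The mark has reach less than $9\lambda\rho$. The next $\rho$ nodes on its spine are counted by $n_\rho$. These sets of nodes are disjoint for different marks, as marks lie on levels divisible by $\rho$. So there are at most $n_\rho/\rho$ such regions.
\item Neither holds. Choose a member of $\cX$ in each such region; it is within $4\rho$ of the mark. Two such marks on one level are more than $9\rho$ apart, since the later one survived. Their chosen members are then more than $\rho$ apart. The same is true if the levels of the marks differ by at least $4\rho$, by comparing sizes. Splitting by level modulo $4\rho$ shows that there are at most $4\,\pack_\rho(\cX)$ such regions.
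\end{itemize}
Let $a_\rho$ be the number of active regions. Each node contributes to $n_\rho$ for $O(\log\lambda)$ scales, and $\pack_\rho(\cX)\ge1$. Therefore
\begin{equation}\label{eq:active}
\sum_\rho\rho\,a_\rho\le(\lambda+1)E+\sum_\rho n_\rho+5\,\NET(\cX)=O\big(\tau\log\lambda+\NET(\cX)\big).
\end{equation}

\textbf{(iii) The order.} Let $\sigma$ list $\cX$ in preorder of $T^*$. The toll of a gap is the total length of the jumps on the $T^*$-path between its two entries. The tolls total at most $2E$.

At scale $\rho$, the members descending from a mark form an interval of $\sigma$. Cut at both ends of this interval for the mark of each active region. This separates any two members in different regions, since their two marks cannot both be ancestors of both members. With at most $2E/\rho$ further cuts, each remaining interval $J$ also has toll at most $\rho$.

Let $z$ be the lowest common ancestor of $J$ in $T^*$. It lies in the same region as $J$. Every edge between $z$ and a member of $J$ lies on the path between two consecutive members of $J$. Moving away from $z$, only jumps lose chunks, and a jump loses at most its length. So $I(J)$ contains all but at most $\rho$ chunks of $z$. Members of $J$ have fewer than $|z|+3\rho$ chunks. Hence $\delta(J)\le4\rho$, and
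\[
N_\sigma(4\rho)\le2a_\rho+2E/\rho .
\]
For $\theta<4$ we use $N_\sigma(\theta)\le|\cX|-1\le\tau$. Then $\bal(\sigma)\le4\tau+\sum_\rho4\rho\,N_\sigma(4\rho)$, and \eqref{eq:active} finishes the proof.
\end{proof}

\section{Requests of Unequal Length}

We now reduce a general instance to one of small net weight. The idea is to lay out chain-like subfamilies exactly and keep one request from each.

\subsection{Plans}

A \emph{plan} for a family $Q$ is a partition of $Q$ into \emph{pieces} $W$, with an \emph{anchor} $a_W\in W$ for each piece. For $r\ge\frac12$, its \emph{$r$-cost} is
\begin{equation}\label{eq:plan}
\sum_W\Big(\opt(W)+\lambda\,|a_W\setminus I(W)|\Big)+\NET_{2r}\big(\{a_W\}_W\big).
\end{equation}
The first term pays for serving $W$ from $I(W)$. The second pays for moving from the anchor to $I(W)$ in Lemma~\ref{lem:stable}. Let $\Phi_r(Q)$ be the least $r$-cost. It is subadditive under disjoint unions.

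A best plan can be found in time $2^{O(|Q|)}\poly(k)$. Tabulate $\opt$ and the packing numbers of all subfamilies. Then, for each set of anchors, use dynamic programming over subsets to find the best partition with one anchor in each piece.

\begin{lemma}\label{lem:plan}
If a growth tree with $\tau$ edges, rooted at any set, serves $Q$, then $\Phi_r(Q)=O(\tau\log\lambda+r)$.
\end{lemma}
\begin{proof}
Prune the tree until all leaves are members of $Q$. The case $\tau=0$ is immediate.

Let every non-leaf node prefer a child with a deepest subtree. The \emph{root path} follows preferred children from the root to a leaf. Each edge to a non-preferred child begins another path, which then follows preferred children to a leaf. It is a \emph{child} of the path it branches from. These paths partition the edges. Let $\ell(\pi)$ be the number of edges of $\pi$. A child is no longer than its parent. Every node on $\pi$ or on a descendant path is within $\ell(\pi)$ of the first node of $\pi$.

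Call the root path \emph{major}. A child $\pi'$ of a major path $\pi$ is major if $\ell(\pi')>\ell(\pi)/\lambda$. All other paths are \emph{minor}. Assign each non-root node to the path containing its incoming edge, and the root to the root path. For a major path $\pi$, let $W_\pi$ consist of the members of $Q$ assigned to $\pi$, to a minor child of $\pi$, or to a descendant of such a child. These pieces are nonempty and partition $Q$. They are served by edge-disjoint subtrees, so $\sum_\pi\opt(W_\pi)\le\tau$.

Let $b$ be the first node of $\pi$ that is a member of $W_\pi$ or starts a minor child of $\pi$. Take as anchor that member, or the leaf of that child. Then $b\subseteq I(W_\pi)$, and the anchor has at most $\ell(\pi)/\lambda$ chunks outside $b$. So the second terms in \eqref{eq:plan} also total at most $\tau$.

It remains to bound the net weight of the set $\cA$ of anchors. Fix a scale $\rho$ and a major path $\pi$ with $\ell(\pi)\le\rho$. Among $\pi$ and its ancestors, let $\pi'$ be the path of length at most $\rho$ nearest the root. The anchor of $\pi$ is within $\rho$ of the first node of $\pi'$. Either $\pi'$ is the root path, or this node lies on a parent path of length strictly between $\rho$ and $\lambda\rho$, because $\pi'$ is major.

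Divide each path $\pi''$ with length in that range into at most $2\ell(\pi'')/\rho$ segments of at most $\rho$ edges. Anchors associated with the same segment are within $3\rho$ of each other. Counting the anchors of paths longer than $\rho$ individually gives
\[
\pack_{4\rho}(\cA)\le1+\#\{\pi:\ell(\pi)>\rho\}+\sum_{\pi:\ \rho<\ell(\pi)<\lambda\rho}\frac{2\ell(\pi)}{\rho}.
\]
Multiply by $4\rho$ and sum over the scales with $4\rho\le2r$. The three terms give $O(r)$, $O(\tau)$ and $O(\tau\log\lambda)$. Scales 1 and 2 contribute $O(\tau)$, as there are at most $\tau$ anchors.
\end{proof}

\subsection{Partition into Small Groups}

Exact plans are affordable only for small families. We therefore partition $\cR$ using the largest balls that are sparse in a sense defined next. Larger balls are dense, and there are too few disjoint dense balls to contribute much net weight.

Take a minimum spanning tree of $\cR\cup\{\emptyset\}$ in Hamming distance, and realise each edge by a shortest sequence of single-chunk changes. Let $Z$ be the family of all sets visited. A tour of an optimal trie shows that $|Z|\le2\OPT+1$. Write $Z(x,a)$ for the members of $Z$ within distance $a$ of $x$. The family $Z$ is connected by steps of distance 1 and has diameter at least $k$. Therefore
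\begin{equation}\label{eq:mass}
|Z(x,a)|>a\qquad\text{for }x\in Z\text{ and }0\le a\le k/2 .
\end{equation}
For a request $x$, let $r(x)$ be the largest $r\in\{\frac12,1,2,4,\dots\}$ with $r\le k$ and $|Z(x,r)|\le\lambda r$. The value $\frac12$ always qualifies.

\textbf{The partition.} While requests remain, choose a remaining request $z$ with the largest $r(z)$, and put $r=r(z)$. Draw a radius from $[r/8,r/4]$ with density at $u$ proportional to $e^{-\gamma u}$, where $\gamma=(16\ln\lambda)/r$. Remove all remaining requests within that radius of the centre $z$. They form a \emph{group} $Q$, and we set $r_Q=r$.

Each group has at most $\lambda k$ requests. The values $r_Q$ do not increase over time, and $r(x)\le r_Q$ for $x\in Q$. For two requests in different groups, let $\sep(x,y)$ be the value $r_Q$ of the earlier group. Put $\sep(x,y)=0$ if they are in the same group.

\begin{lemma}\label{lem:sep}
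For all requests $x,y$, we have $\mathbb E[\sep(x,y)]=O(\log\lambda)\cdot d(x,y)$.
\end{lemma}
\begin{proof}
Call a step \emph{relevant} if both $x$ and $y$ remain and its centre is within $r/4$ of one of them. Only a relevant step can separate them.

Consider the centres with a given value $r$ that lie within $r/4$ of $x$. Their pairwise distances are greater than $r/8$ and at most $r/2$. So the sets $Z(z,r/16)$ around them are disjoint and lie in $Z(z_0,r)$, where $z_0$ is any one of them. By \eqref{eq:mass} there are at most $16\lambda$ such centres. The same holds for $y$. There are thus at most $32\lambda(\lambda+2)$ relevant steps.

Condition on the history before a relevant step. Let $a\le b$ be the distances of $x$ and $y$ from the centre, and let $p$ be the probability that the radius is at least $a$. Since $e^{-\gamma r/8}=\lambda^{-2}$, the density of the radius at $u\in[r/8,r/4]$ equals
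\[
\gamma\Big(\Pr[\text{radius}\ge u]+\frac{\lambda^{-2}}{1-\lambda^{-2}}\Big).
\]
The step separates $x$ and $y$ exactly when the radius lies in $[a,b)$, and $b-a\le d(x,y)$. Its expected contribution to $\sep(x,y)$ is therefore at most $16\ln\lambda\cdot d(x,y)\,(p+2\lambda^{-2})$.

The expected sum of $p$ over relevant steps is at most 1, since only one step is the first to remove $x$ or $y$. The terms $2\lambda^{-2}$ total $O(1)$.
\end{proof}

\begin{lemma}\label{lem:total}
The sum $\Phi=\sum_Q\Phi_{r_Q}(Q)$ over all groups satisfies $\mathbb E[\Phi]=O(\OPT\log\lambda)$.
\end{lemma}
\begin{proof}
List the requests as $x_1,\dots,x_m$ in preorder of a fixed optimal trie. Then $\sum_id(x_i,x_{i+1})\le2\OPT$. Divide the list into maximal intervals $J$ contained in a single group, and let $r_J$ be the value of that group.

Let $\tau_J$ be the number of edges in the smallest subtree connecting $J$. Each such edge lies on the path between two consecutive members of $J$, so $\sum_J\tau_J\le2\OPT$. If $J$ starts at $x_{i+1}$, then $r_J\le\sep(x_i,x_{i+1})$. The first interval has $r_J\le k\le\OPT$. Lemma~\ref{lem:sep} gives $\mathbb E[\sum_Jr_J]=O(\OPT\log\lambda)$. Finally, subadditivity and Lemma~\ref{lem:plan} give $\Phi\le\sum_JO(\tau_J\log\lambda+r_J)$.
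\end{proof}

\subsection{Approximation Guarantee}

\begin{theorem}[main]\label{thm:main}
For $m$ requests of length at most $k$, a randomised algorithm running in time $2^{O(k\log k)}\poly(m)$ finds a layout of expected cost $O((\log\log k)^2)\cdot\OPT$.
\end{theorem}
\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Partition $\cR$ into groups, and find a plan of least $r_Q$-cost for each group $Q$.
\item Let $\cY$ consist of $\emptyset$ and the intersections $I(W)$ of all pieces. Lay out $\cY$ by Theorem~\ref{thm:bal}.
\item For each piece $W$, attach at $I(W)$ a growth tree with $\opt(W)$ edges that serves $W$.
\end{enumerate}
The result serves $\cR$. The running time follows from $|Q|\le\lambda k$. Step 3 costs at most $\Phi$.

Let $\cA$ consist of $\emptyset$ and all anchors. We bound its net weight. At scale $\rho$, anchors of groups with $2r_Q\ge\rho$ are accounted for in $\Phi$. Every other anchor $x$ has $r(x)<\rho/2$, so $|Z(x,\rho/2)|>\lambda\rho/2$. These sets are disjoint for anchors more than $\rho$ apart. Such anchors therefore contribute at most $2|Z|/\lambda$ at each scale. The set $\emptyset$ contributes at most $2k$ in total. Hence
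\[
\NET(\cA)\le\Phi+(\lambda+1)\cdot2|Z|/\lambda+2k=\Phi+O(\OPT).
\]
Anchors are requests, so $\OPT(\cA)\le\OPT$. Theorem~\ref{thm:compare} gives $\BAL(\cA)=O(\OPT\log\lambda+\Phi)$.

Replacing each anchor $a_W$ by $I(W)$ takes at most $\Phi/\lambda$ deletions. By Lemma~\ref{lem:stable}, $\BAL(\cY)=O(\OPT\log\lambda+\Phi)$ as well. Step 2 thus costs $O(\log\lambda)\cdot(\OPT\log\lambda+\Phi)$. By Lemma~\ref{lem:total}, the expected total is $O(\log^2\lambda)\cdot\OPT$.
\end{proof}

\textbf{Scope of the guarantee.} The running time is polynomial in $m$ whenever $k=O(\log m/\log\log m)$, and for equal lengths whenever $k=O(\log m)$. Length need not be measured in tokens. Suppose each request has at most $q$ chunks, and the largest weight is at most $\kappa$ times the smallest. Dividing by the smallest weight and rounding up distorts all costs by a factor of at most 2. Theorem~\ref{thm:main} then applies with $k\le q\lceil\kappa\rceil$.

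\textbf{Steiner arborescences.} An arborescence from the origin of the directed hypercube is a growth tree rooted at $\emptyset$. Conversely, the edges of such a growth tree contain an arborescence reaching all its labels. So Theorem~\ref{thm:main} holds for the minimum Steiner arborescence with terminals of Hamming weight at most $k$, in any dimension. Corollary~\ref{cor:equal} holds when all terminals have weight $k$.

\section{Chunks of Bounded Frequency}

A constant ratio is possible if we bound the popularity of chunks instead of the length of requests. In this section weights and lengths are arbitrary.

Give each chunk $x$ an independent exponential clock of rate $w(x)$. Let $G_x$ be the family of requests whose earliest chunk is $x$. Given the clocks, a request can determine its family without seeing any other request.

\begin{theorem}\label{thm:hash}
For every instance, $\mathbb E\big[\sum_x\OPT(G_x)\big]\le2\OPT$. Consequently, if each chunk occurs in at most $\Delta$ requests, a layout of expected cost at most $2\OPT$ can be found in time $3^\Delta$ times a polynomial in the input size.
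\end{theorem}
\begin{proof}
Fix an optimal trie. For a non-root node $v$, let $x_v$ be its chunk and $P_v$ the set of chunks on its root path, including $x_v$. The \emph{owner} of $v$ is the earliest chunk in $P_v$. Let $T_x$ be the union of the root paths of all nodes owned by $x$. It contains a layout of $G_x$.

A node of $T_x$ that is not owned by $x$ is a proper ancestor of a node $v$ that has $x_v=x$ and is owned by $x$. Each node has one owner, so
\[
\sum_x\OPT(G_x)\le\OPT+\sum_{v\text{ owned by }x_v}\big(w(P_v)-w(x_v)\big).
\]
The chunk $x_v$ owns $v$ with probability $w(x_v)/w(P_v)$. The last sum therefore has expectation at most $\sum_vw(x_v)=\OPT$. For the algorithm, note that $|G_x|\le\Delta$ and solve each $G_x$ by Theorem~\ref{thm:he}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, bounding both parameters does not give an approximation scheme. For the edges of a graph, the optimum is $m$ plus the vertex cover number \cite{DJS86,He26}. In a cubic graph $m$ is at most three times that number, and vertex cover in cubic graphs is APX-hard \cite{AK00}. So MPT is APX-hard already for $k=2$ and $\Delta=3$.

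\section{Related Work}

\textbf{Ordering chunks for reuse.} CacheWeaver \cite{CW26} reorders retrieved evidence by a greedy walk in a prefix tree. He \cite{He26} formulated MPT and proved Theorem~\ref{thm:he}, which underlies our use of hierarchies and all our exact computations. The guarantee in that paper concerns savings, and the approximability of the cost is left open there.

\textbf{Arborescences and parsimony.} With unit weights, MPT is binary Camin--Sokal parsimony, shown NP-hard by Day, Johnson and Sankoff \cite{DJS86}. Mahapatra et al.\ \cite{MAH21} study it as a Steiner arborescence problem in the hypercube. They give exact parameterised algorithms and a ratio that, in terms of $k$ and $m$, is $O(k\min\{k,\log m\})$. Das et al.\ \cite{DAS12}, following Rao et al.\ \cite{RAO92}, turn a rectilinear Steiner tree in any dimension into an arborescence at a logarithmic loss. This is the closest earlier guarantee that we know. It runs in polynomial time for every $k$, whereas our algorithms do not.

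For bounded $k$ one can also list all subsets of the requests and run a directed Steiner tree algorithm such as \cite{CHA99}, but this does not give a sublogarithmic guarantee. When chunks may be removed as well as added, the problem is undirected and constant ratios are known \cite{ALO10}.

\textbf{Borrowed techniques.} Lemma~\ref{lem:cover} adapts the decomposition of Borchers and Du \cite{BD97}. The capped greedy analysis follows Zelikovsky's relative greedy method \cite{ZEL96}, and the search for blocks uses colour coding \cite{AYZ95}. Spread is a diversity in the sense of Bryant and Tupper \cite{BT12}. Lemma~\ref{lem:plan} uses the standard long-path decomposition \cite{BF04}. Partitions with truncated exponential radii go back to \cite{LS93,BAR96}, and bounds in terms of local growth appear in \cite{ABN11}. The hash in Section 7 is a weighted form of Broder's min-hash \cite{BRO97}, and its analysis resembles the rounding of Kleinberg and Tardos \cite{KT02}.

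\section{Conclusion}

For requests of length at most $k$, prefix-trie cost can be approximated within $O((\log\log k)^2)$ in expectation in fixed-parameter time, and within $O(\log\log k)$ when lengths are equal. The proof treats two sources of cost separately. Small blocks capture the sharing among similar requests, and joining them is cheap. Long chains are laid out exactly inside small groups. The comparison theorem shows that the second step can be carried out locally without spoiling the first.

These results have two limitations. They answer He's constant-factor question only for bounded chunk frequency, and we prove no matching lower bound in terms of $k$. The guarantees in terms of $k$ are also asymptotic, with large constants, and we have run no experiments.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{An absolute constant.} Is there one constant $C$ such that, for each fixed $k$, MPT has a polynomial-time $C$-approximation? For equal lengths, our only non-constant loss is in the greedy cover.
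\item \textbf{The square.} Can the general ratio be reduced to $O(\log\log k)$?
\item \textbf{Unbounded weights.} Does Theorem~\ref{thm:main} hold with $k$ replaced by the number of chunks per request, with no restriction on the weights?
\end{enumerate}

\end{document}
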